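# Convergence of the Iterates in Simplicial Decomposition with Nonlinear Column Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simplicial decomposition with nonlinear column generation minimizes a pseudo-convex function over a polytope by exact searches over convex hulls of columns that come from regularized subproblems. Larsson, Patriksson and Rydergren proved that the distance from its iterates to the solution set tends to zero. We study whether the iterates converge when there is more than one solution.

We prove that they converge to a single solution if the gradient is Lipschitz continuous, the regularization is comparable to a quadratic one, and the Luo–Tseng error bound holds. For convex objectives, quadratic growth implies this bound. No nondegeneracy is assumed, and ties in the master problems may be broken arbitrarily. If the solution set is also the intersection of the polytope with an affine set, the convergence is R-linear. The error bound cannot be omitted: we construct a convex problem in three variables, with a Lipschitz continuous gradient and growth of order 14, on which the iterates have two accumulation points.

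## 1 Introduction

Many linearly constrained problems have a continuum of optimal solutions. In traffic assignment, for example, the equilibrium link flows are usually unique while the route flows are not. An algorithm may then approach the solution set and still keep moving between distant parts of it.

We consider this question for *simplicial decomposition with nonlinear column generation* (SDN), due to Larsson, Patriksson and Rydergren (1997). An iteration solves a strictly convex subproblem, prolongs the resulting step to the boundary of the feasible set, and minimizes the objective over the convex hull of the stored points. Their main result (Theorem 3 there) states that, for a continuously differentiable pseudo-convex objective, the method either stops at a solution or generates iterates $x^t$ with

$$\min_{z\in X^*}\|x^t-z\|\to0, \tag{1}$$

where $X^*$ is the solution set.

The purpose of this paper is to strengthen (1) to $x^t\to x^*$ for a single $x^*\in X^*$. Theorem 6 does so for the unmodified method under three further assumptions: a Lipschitz continuous gradient, a regularization comparable to a quadratic one, and an error bound. It gives a geometric rate for $\|x^t-x^*\|$ when $X^*$ is the intersection of the feasible set with an affine set. It also permits arbitrary column dropping, except for columns whose prolongation factor exceeds a fixed threshold.

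Some further assumption is necessary. Theorem 9 shows that the iterates can diverge under the original hypotheses, even for a convex objective with a Lipschitz continuous gradient and a Hölderian growth condition.

Section 2 recalls the method and related convergence results. Section 3 proves the convergence theorem. Section 4 applies it to two network flow models and gives the counterexample. Section 5 lists what remains open.

## 2 Background and Motivation

The problem is

[NLP]

$$\min_{x\in X}f(x),$$

with $X\subset\mathbb R^n$ a nonempty polytope and $f$ continuously differentiable and pseudo-convex on $X$. Thus, for $x,z\in X$, $f(z)<f(x)$ implies $\nabla f(x)^T(z-x)<0$. Pseudo-convex functions are quasi-convex (Mangasarian, 1965), so $X^*$ is convex and compact. We write $f^*$ for the optimal value, $P_X$ for the Euclidean projection onto $X$, and

$$\Delta(x)=f(x)-f^*,\qquad \rho(x)=\min_{z\in X^*}\|x-z\|.$$

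### 2.1 Linear and Nonlinear Column Generation

Classical simplicial decomposition (Holloway, 1974; von Hohenbalken, 1977) uses vertices of $X$ as columns, and is therefore finite. SDN instead solves

[RLP]

$$\min_{x\in X}\ \nabla f(x^t)^Tx+\varphi(x,x^t).$$

Here $\varphi$ is continuous on $X\times X$, each $\varphi(\cdot,y)$ is strictly convex and continuously differentiable, and $\nabla_x\varphi(x,y)$ vanishes exactly when $x=y$. The columns need not be vertices, so the classical finiteness argument is lost.

García, Marín and Patriksson (2003) extended the asymptotic theory to a broad class of column generation rules. Under additional conditions they also obtained finite identification of the optimal face and finite convergence. Larsson, Migdalas and Patriksson (2015) treated a generic scheme with approximate solutions and column dropping. For methods whose columns are vertices, linear rates in the objective value were proved by Lacoste-Julien and Jaggi (2015) and Beck and Shtern (2017). We know of no earlier theorem that gives a limit for an infinite SDN sequence when $X^*$ is not a singleton.

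### 2.2 Convergence of Iterates in Descent Methods

The error bound theory of Luo and Tseng (1993) and the Kurdyka–Łojasiewicz theory of Attouch, Bolte and Svaiter (2013) both prove convergence to non-isolated solutions. Both require an estimate of the form

$$f(x^t)-f(x^{t+1})\ge c\,\|x^{t+1}-x^t\|^2. \tag{2}$$

An exact master problem does not enforce (2), since a column generated long ago may take the next iterate far away for a very small gain. Exact searches are known to cause divergence in other methods. Smooth convex examples were given by Bolte and Pauwels (2022) for steepest descent, and by Bolte, Combettes and Pauwels (2022) for the Frank–Wolfe method.

We replace (2) by an averaging argument. Each iterate is an average of earlier columns, and each column is a small perturbation of the iterate that generated it. We show that when these averages are expanded recursively back to iteration $s$, the point $x^s$ has a weight bounded away from zero in *every* later iterate. This is a Doeblin condition. The use of a common weight to contract a diameter is familiar from Markov chains and consensus algorithms (see, e.g., Blondel et al., 2005). There, lower bounds on the weights are assumed. Here they must be derived from the optimality of the master solutions.

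## 3 Convergence to a Single Solution

### 3.1 Assumptions on the Problem and the Column Generation Phase

We assume that there are positive constants $L,m,M,\kappa$ such that, for all $x,y\in X$:

**(A1)** $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$;

**(A2)** $\nabla_x\varphi(x,y)^T(x-y)\ge m\|x-y\|^2$ and $\|\nabla_x\varphi(x,y)\|\le M\|x-y\|$;

**(A3)** $\rho(x)\le\kappa\,\|x-P_X(x-\nabla f(x))\|$.

Assumption (A1) gives

$$|f(y)-f(x)-\nabla f(x)^T(y-x)|\le\tfrac L2\|y-x\|^2,\qquad x,y\in X. \tag{3}$$

By compactness, (A2) holds for $\varphi(x,y)=\frac12(x-y)^TQ(y)(x-y)$ whenever $Q$ is continuous, symmetric and positive definite on $X$.

Assumption (A3) is the error bound of Luo and Tseng (1993). For convex $f$ satisfying (A1), it follows from *quadratic growth*, that is, $\Delta\ge\mu\rho^2$ on $X$ for some $\mu>0$ (Drusvyatskiy and Lewis, 2018). To see this, let $x^+=P_X(x-\nabla f(x))$ and let $z$ be the solution nearest to $x^+$. Convexity and the projection inequality give

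$$\mu\rho(x^+)^2\le\nabla f(x^+)^T(x^+-z)\le(1+L)\|x-x^+\|\,\rho(x^+),$$

so (A3) holds with $\kappa=1+(1+L)/\mu$.

### 3.2 A Summary of the Method

We allow some freedom in the prolongation and in the columns stored.

0. (*Initialization*): Take $x^0\in X$, $X_0=\{x^0\}$ and $t=0$.
1. (*Subproblem*): Let $\hat y^t$ solve [RLP], and put $d^t=\hat y^t-x^t$.
2. (*Termination*): If $d^t=0$, stop.
3. (*Augmentation*): Take $\ell_t\ge1$ with $y^t=x^t+\ell_td^t\in X$, and a closed convex set $X_{t+1}$ with
$$\operatorname{conv}\{x^t,y^t\}\subseteq X_{t+1}\subseteq\operatorname{conv}(X_t\cup\{y^t\}). \tag{4}$$
4. (*Master problem*): Let $x^{t+1}$ be any minimizer of $f$ over $X_{t+1}$. Increase $t$ and return to Step 1.

The *original method* takes $\ell_t$ maximal and $X_{t+1}=\operatorname{conv}\{x^t,y^0,\dots,y^t\}$. We impose one restriction on column dropping.

**(A4)** There is a $\Lambda\ge1$ such that, whenever $\ell_s>\Lambda$, we have $y^s\in X_t$ for all $t>s$.

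The original method satisfies (A4). So does every rule of the form (4) if the factors $\ell_t$ are bounded.

Put $g^t=\nabla f(x^t)$ and $p^t=\nabla_x\varphi(\hat y^t,x^t)$. The optimality conditions of the subproblem and of the master problem are

$$(g^t+p^t)^T(x-\hat y^t)\ge0,\qquad x\in X, \tag{5}$$

$$(g^t)^T(x-x^t)\ge0,\qquad x\in X_t. \tag{6}$$

If the method stops, then $p^t=0$, and (5) and pseudo-convexity give $x^t\in X^*$.

### 3.3 Convergence of the Method

Throughout this subsection, (A1)–(A4) hold and the sequence of iterates is infinite. We write

$$e^t=y^t-x^t,\qquad \delta_t=\sqrt{\Delta(x^t)}.$$

The letter $C$ denotes positive constants that may change from line to line. They may depend on the problem and on the run, but not on any iteration index.

The first lemma is the standard consequence of an error bound (cf. Luo and Tseng, 1993).

**Lemma 1 (Linear decrease of the objective).** *There is a $\vartheta\in(0,1)$ such that, for all $t$,*

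$$0<\delta_{t+1}\le\vartheta\delta_t,\qquad \|d^t\|\le C\delta_t,\qquad \rho(x^t)\le C\delta_t.$$

*Proof.* Let $q_t=-(g^t)^Td^t$. Taking $x=x^t$ in (5) gives $q_t\ge m\|d^t\|^2>0$, so no iterate is optimal. With $\alpha=\min\{1,m/L\}$, the point $x^t+\alpha d^t$ lies in $X_{t+1}$. Hence (3) gives

$$\delta_t^2-\delta_{t+1}^2\ge\tfrac\alpha2q_t\ge\tfrac{\alpha m}2\|d^t\|^2. \tag{7}$$

By (5), $\hat y^t=P_X(\hat y^t-g^t-p^t)$. Since $P_X$ is nonexpansive, (A3) gives

$$\rho(x^t)\le\kappa\big(\|d^t\|+\|d^t-p^t\|\big)\le\kappa(2+M)\|d^t\|.$$

Let $z$ be the solution nearest to $x^t$. By (3) and (5),

$$\delta_t^2\le q_t+(g^t)^T(\hat y^t-z)+\tfrac L2\rho(x^t)^2\le q_t+(p^t)^T(z-\hat y^t)+\tfrac L2\rho(x^t)^2\le Cq_t.$$

These two estimates and (7) prove the lemma. □

The next lemma shows that the prolongation does not change the order of magnitude of the steps.

**Lemma 2 (The prolonged steps are short).** *For all $t$, $\|e^t\|\le C\delta_t$.*

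*Proof.* Let $\mathcal T$ be the set of indices $t$ with

$$\ell_t>\Lambda\quad\text{and}\quad\|e^t\|>(2M/m)\,\rho(x^t).$$

Outside $\mathcal T$ the estimate follows from Lemma 1. Since every $\delta_t$ is positive, it suffices to prove that $\mathcal T$ is finite.

For $t\in\mathcal T$, let $u^t=e^t/\|e^t\|$, and let $F_t$ be the face of $X$ that has $\hat y^t$ in its relative interior. As $\ell_t>1$, the point $\hat y^t$ lies strictly between $x^t$ and $y^t$. Hence $y^t\in F_t$.

Suppose that $s<t$ belong to $\mathcal T$ and that $F_s=F_t$. Let $z$ be the solution nearest to $x^s$. By (5), the linear function $x\mapsto(g^t+p^t)^Tx$ attains its minimum over $X$ at a relative interior point of $F_t$, and hence on all of $F_t$. Therefore

$$(g^t+p^t)^T(z-y^s)\ge0.$$

On the other hand, (A4), (6) and pseudo-convexity give

$$(g^t)^T(z-y^s)\le(g^t)^T(z-x^t)<0.$$

Thus $(p^t)^T(z-y^s)>0$, and so $(p^t)^Te^s<(p^t)^T(z-x^s)\le\|p^t\|\rho(x^s)$. Since $s\in\mathcal T$,

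$$(p^t)^Tu^s<\frac m{2M}\|p^t\|.$$

By (A2), however, $(p^t)^Tu^t\ge(m/M)\|p^t\|$. It follows that $\|u^s-u^t\|>m/(2M)$.

The unit vectors associated with any one face are thus uniformly separated, and so finite in number. Since $X$ has finitely many faces, $\mathcal T$ is finite. □

We shall need to compare gradients near different solutions. For $z\in X^*$, put

$$\sigma_z(x)=\nabla f(z)^T(x-z).$$

This function is affine and nonnegative on $X$. For differentiable convex programs it does not depend on $z$ (Mangasarian, 1988). The following substitute holds in the pseudo-convex case.

**Lemma 3 (Linearizations at solutions are comparable).** *There is a $K$ such that, for all $x\in X$ and $z\in X^*$,*

$$\sigma_z(x)\le K\big(\Delta(x)+\tfrac L2\rho(x)^2\big),\qquad \Delta(x)\le K\sigma_z(x)+\tfrac L2\rho(x)^2.$$

*Proof.* Let $v$ be a vertex of $X$, let $z,z'\in X^*$, and suppose that $\sigma_z(v)=0$. For $\alpha\in(0,1)$, put $z_\alpha=\alpha z+(1-\alpha)z'$. The point $z_\alpha+\alpha\tau(v-z)$ lies between $z+\tau(v-z)$ and $z'$. By quasi-convexity, as $\tau\downarrow0$,

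$$f\big(z_\alpha+\alpha\tau(v-z)\big)\le f\big(z+\tau(v-z)\big)=f^*+o(\tau).$$

Hence $\nabla f(z_\alpha)^T(v-z)\le0$. Since $f$ is constant on $[z,z']$, we also have $\nabla f(z_\alpha)^T(z-z_\alpha)=0$. Thus $\sigma_{z_\alpha}(v)=0$, and letting $\alpha\downarrow0$ gives $\sigma_{z'}(v)=0$.

For each vertex $v$, the continuous function $z\mapsto\sigma_z(v)$ is therefore either zero everywhere or positive everywhere on the compact set $X^*$. Consequently there is a $K$ such that $\sigma_z\le K\sigma_{z'}$ at all vertices, and hence on $X$, for all $z,z'\in X^*$.

Finally, if $z'$ is the solution nearest to $x$, then $|\Delta(x)-\sigma_{z'}(x)|\le\frac L2\rho(x)^2$ by (3). Both inequalities follow. □

We now define the weights of the averaging argument. Fix $t$, and put $w^{t,t}=x^t$ and $J_{t,t}=1$. For $s=t-1,\dots,0$, use (4) to write

$$w^{t,s+1}=(1-a)\,w^{t,s}+a\,y^s,\qquad w^{t,s}\in X_s,\quad a\in[0,1],$$

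and put $\lambda_{t,s}=aJ_{t,s+1}$ and $J_{t,s}=(1-a)J_{t,s+1}$. Let also $y^{-1}=x^0$ and $\lambda_{t,-1}=J_{t,0}$. Then, for $0\le s\le t$,

$$x^t=J_{t,s}w^{t,s}+\sum_{j=s}^{t-1}\lambda_{t,j}y^j,\qquad 1=J_{t,s}+\sum_{j=s}^{t-1}\lambda_{t,j}, \tag{8}$$

$$J_{t,s}w^{t,s}=\sum_{j=-1}^{s-1}\lambda_{t,j}y^j,\qquad J_{t,s}=\sum_{j=-1}^{s-1}\lambda_{t,j}. \tag{9}$$

Thus $\lambda_{t,j}$ is the weight of column $j$ in $x^t$, and $J_{t,s}$ is the total weight of the columns older than $y^s$.

A column also enters $x^t$ indirectly, through the intermediate iterates. Its *accumulated weight* is defined by

$$\pi_{t,t}=1,\qquad \pi_{t,s}=\sum_{r=s+1}^t\pi_{t,r}\lambda_{r,s},\quad 0\le s<t. \tag{10}$$

Write (8) with $r$ in place of $t$, multiply by $\pi_{t,r}$, and sum over $r=s,\dots,t$. By (10), the coefficient of $y^j$ in the sum is $\pi_{t,j}$. Rearranging gives

$$x^t=\sum_{r=s}^t\pi_{t,r}J_{r,s}w^{r,s}+\sum_{r=s}^{t-1}\pi_{t,r}e^r,\qquad 1=\sum_{r=s}^t\pi_{t,r}J_{r,s}. \tag{11}$$

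In particular, $0\le\pi_{t,s}\le1$, and the first sum in (11) is a point of $X_s$.

The next lemma is the central step.

**Lemma 4 (Accumulated weights are bounded below).** *There is an $\varepsilon\in(0,1)$ such that $\pi_{t,s}\ge\varepsilon$ whenever $0\le s\le t$. Moreover, $\sum_{r>j}\lambda_{r,j}\le1/\varepsilon$ for every $j\ge-1$.*

*Proof.* Let $s<t$ and $e=\sum_{r=s}^{t-1}\pi_{t,r}e^r$. By (11), $x^t-e\in X_s$, so $f(x^t-e)\ge f(x^s)$. Lemma 1 and (3) then give

$$(1-\vartheta^2)\delta_s^2\le f(x^t-e)-f(x^t)\le-(g^t)^Te+\tfrac L2\|e\|^2. \tag{12}$$

Let $z$ be the solution nearest to $x^t$. For $r<t$, Lemmas 1–3 and $\sigma_z(y^r)\ge0$ give

$$-(g^t)^Te^r\le\sigma_z(x^r)-\sigma_z(y^r)+L\rho(x^t)\|e^r\|\le C\delta_r^2.$$

Also, $\|e\|\le C\sum_{r=s}^{t-1}\pi_{t,r}\delta_r$, and this sum is at most $\delta_s/(1-\vartheta)$. The right-hand side of (12) is therefore at most $C\delta_s\sum_{r=s}^{t-1}\pi_{t,r}\delta_r$. Since $\delta_r\le\vartheta^{r-s}\delta_s$, there is an $\varepsilon_0\in(0,1)$ such that

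$$\sum_{r=s}^{t-1}\pi_{t,r}\vartheta^{r-s}\ge\varepsilon_0,\qquad 0\le s<t. \tag{13}$$

With $t=s+1$, this says that $\lambda_{s+1,s}\ge\varepsilon_0$ for all $s$. By (10), $\pi_{t,r}\ge\varepsilon_0\pi_{t,r+1}$. Hence $\pi_{t,r}\le\varepsilon_0^{-(r-s)}\pi_{t,s}$ for $s\le r\le t$.

Choose $k\ge1$ with $\vartheta^k/(1-\vartheta)\le\varepsilon_0/2$. The terms of (13) with $r\ge s+k$ contribute at most $\varepsilon_0/2$, and the others at most $k\varepsilon_0^{-k}\pi_{t,s}$. Thus

$$\pi_{t,s}\ge\varepsilon:=\frac{\varepsilon_0^{k+1}}{2k}.$$

The second identity in (11) now gives $\sum_{r\ge s}J_{r,s}\le1/\varepsilon$. Taking $s=j+1$ and using $\lambda_{r,j}\le J_{r,j+1}$ proves the last assertion. □

Lemma 4 suffices for convergence. For a rate, we need the direct weights of old columns to decay geometrically.

**Lemma 5 (Decay of the weights of old columns).** *Suppose that $X^*=X\cap V$ for an affine set $V$. Then there is a $\beta\in(0,1)$ such that $J_{t,s}\le2\beta^{t-s}$ whenever $0\le s\le t$.*

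*Proof.* Fix $z\in X^*$, and let $\Pi$ be the orthogonal projection onto $(V-z)^\perp$. Since $X$ is polyhedral, the error bound of Hoffman (1952) gives

$$\|\Pi(x-z)\|\le\rho(x)\le C\|\Pi(x-z)\|,\qquad x\in X.$$

Fix $t$, abbreviate $J_s=J_{t,s}$ and $w=w^{t,s}$, and put

$$U_s=\vartheta^{t-s}+\sum_{j=s}^{t-1}\lambda_{t,j}\vartheta^{j-s}.$$

By Lemmas 1 and 2, $\rho(y^j)\le C\delta_j$. Applying the affine map $x\mapsto\Pi(x-z)$ to (8) therefore gives

$$J_s\rho(w)\le C\Big(\delta_t+\sum_{j=s}^{t-1}\lambda_{t,j}\delta_j\Big)\le C\delta_sU_s.$$

Applying $\sigma_z$ to (8), and using its nonnegativity and Lemma 3, gives

$$J_s\sigma_z(w)\le\sigma_z(x^t)\le C\delta_t^2\le C\delta_s^2U_s^2.$$

Since $w\in X_s$ and $J_s\le1$, the second inequality of Lemma 3 yields

$$J_s^2\delta_s^2\le J_s^2\Delta(w)\le KJ_s\sigma_z(w)+\tfrac L2\big(J_s\rho(w)\big)^2\le C\delta_s^2U_s^2.$$

Hence $J_s\le C_0U_s$, with $C_0$ independent of $s$ and $t$.

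For $s<t$ we have $J_s=J_{s+1}-\lambda_{t,s}$ and $U_s=\lambda_{t,s}+\vartheta U_{s+1}$. Consequently,

$$J_s+U_s=J_{s+1}+\vartheta U_{s+1}\le\beta\,(J_{s+1}+U_{s+1}),\qquad \beta=1-\frac{1-\vartheta}{1+C_0}.$$

The lemma follows from $J_t+U_t=2$. □

We can now prove the main result.

**Theorem 6 (Convergence of the iterates).** *Let $f$ be pseudo-convex on the polytope $X$, and let (A1)–(A4) hold. If the method stops, its last iterate solves [NLP]. Otherwise, for every choice of master solutions:*

*(a) there is an $x^*\in X^*$ such that $x^t\to x^*$ and $y^t\to x^*$;*

*(b) if $X^*$ is the intersection of $X$ with an affine set, then there are $C>0$ and $\omega\in(0,1)$, which may depend on the run, such that*

$$\|x^t-x^*\|+\|y^t-x^*\|\le C\omega^t,\qquad t\ge0.$$

*Proof.* The finite case was treated in Section 3.2. For $i,j\ge-1$ and $s\ge j$, put

$$D_i=\operatorname{diam}\{y^r:r\ge i\},\qquad T_{s,j}=\sum_{r>s}\lambda_{r,j}.$$

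Let $t>s\ge0$. Use (11) with $s+1$ in place of $s$, substitute (9), and add $e^t$. This gives

$$y^t=\sum_{j=-1}^s\nu_jy^j+\sum_{r=s+1}^t\pi_{t,r}e^r,\qquad \nu_j=\sum_{r=s+1}^t\pi_{t,r}\lambda_{r,j}.$$

The numbers $\nu_j$ are nonnegative and sum to one. They satisfy $\nu_j\le T_{s,j}$ and $\nu_s=\pi_{t,s}\ge\varepsilon$. The sum involving the $e^r$ has norm at most $C\vartheta^s$.

Fix $i$ with $-1\le i\le s$. In the first sum, replace every $y^j$ with $j<i$ by $y^s$. This changes the sum by at most $\sum_{j<i}T_{s,j}D_j$, and places it in the set

$$\varepsilon y^s+(1-\varepsilon)\operatorname{conv}\{y^i,\dots,y^s\}.$$

This set does not depend on $t$, and its diameter is at most $(1-\varepsilon)D_i$. Hence

$$D_{s+1}\le(1-\varepsilon)D_i+2\sum_{j=-1}^{i-1}T_{s,j}D_j+C\vartheta^s. \tag{14}$$

(a) The sequence $\{D_i\}$ is nonincreasing; let $D_\infty$ be its limit. By Lemma 4, $T_{s,j}\to0$ as $s\to\infty$ for each fixed $j$. Letting first $s\to\infty$ and then $i\to\infty$ in (14) gives $D_\infty\le(1-\varepsilon)D_\infty$. Thus $D_\infty=0$, and $\{y^t\}$ converges to some $x^*$. By Lemmas 1 and 2, $x^t\to x^*$ and $x^*\in X^*$.

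(b) Lemma 5 and $\lambda_{r,j}\le J_{r,j+1}$ give $T_{s,j}\le2\beta^{s-j}/(1-\beta)$. With $i=s-k$ in (14), we obtain

$$D_{s+1}\le(1-\varepsilon)D_{s-k}+C_1\sum_{l=k+1}^{s+1}\beta^lD_{s-l}+C_1\vartheta^s,\qquad s\ge k\ge0,$$

where $C_1$ does not depend on $k$ or $s$. Choose $k$ with $C_1\sum_{l>k}\beta^l<\varepsilon$. Then choose $\omega\in(\max\{\beta,\vartheta\},1)$ so close to one that

$$\chi:=(1-\varepsilon)\omega^{-k-1}+C_1\sum_{l>k}\beta^l\omega^{-l-1}<1.$$

Take $B\ge C_1/(\omega(1-\chi))$ such that $D_s\le B\omega^s$ for $-1\le s\le k$. If this bound holds up to some index $s\ge k$, then

$$D_{s+1}\le\chi B\omega^{s+1}+C_1\omega^s\le B\omega^{s+1}.$$

It therefore holds for all $s$. Since $\|y^t-x^*\|\le D_t$ and $\|e^t\|\le C\vartheta^t$, (b) follows. □

The proof uses (A3) only at the iterates. It uses neither strict complementarity nor identification of an optimal face.

## 4 Applications and a Counterexample

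We apply Theorem 6 to the two models studied by Larsson et al. (1997). Both applications use the following observation. Suppose that $f$ is convex and satisfies (A1), and that for some $z\in X^*$, some matrix $G$ and some $\mu>0$,

$$X^*=\{x\in X:Gx=Gz\},\qquad \Delta(x)\ge\mu\|G(x-z)\|^2\quad(x\in X). \tag{15}$$

Hoffman's bound gives $\rho(x)\le C\|G(x-z)\|$ on $X$. Quadratic growth, and hence (A3), follows. The additional hypothesis of Theorem 6(b) holds as well.

### 4.1 The Stochastic Transportation Problem

The error bound is classical for the following class (cf. Luo and Tseng, 1993).

**Corollary 7 (Composite objectives).** *Let $f(x)=h(Ax)+c^Tx$, where $h$ is strongly convex and has a Lipschitz continuous gradient on $AX$. Under (A2) and (A4), the method stops at a solution or its iterates converge R-linearly to one.*

*Proof.* Fix $z\in X^*$. Strong convexity gives $\Delta(x)\ge\sigma_z(x)+\mu\|A(x-z)\|^2$ for some $\mu>0$. As $\sigma_z$ is nonnegative and bounded on $X$, it dominates a positive multiple of $\sigma_z^2$. If $Ax=Az$ and $\sigma_z(x)=0$, then $c^Tx=c^Tz$, so $x$ is optimal. Hence (15) holds when $G$ is $A$ with the row $\nabla f(z)^T$ appended. □

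The corollary covers every convex quadratic program over a polytope.

In the stochastic transportation problem, $x$ is the vector of shipments and $Ax$ is the vector of total deliveries. The function $h$ is a sum of expected holding and shortage costs. The second derivative of each term is the demand density times the sum of the two unit costs. The corollary thus applies when these costs are positive and the densities are continuous and positive on the feasible range, as for exponential demands.

### 4.2 The Traffic Assignment Problem

Let $X$ be the polytope of nonnegative flows on a finite set of routes that meet the demands. With $A$ the link–route incidence matrix and $c_a$ the link cost functions, the objective is

$$f(x)=\sum_a\int_0^{(Ax)_a}c_a(s)\,ds.$$

The common costs $c_a(s)=\alpha_a+\beta_as^4$, with $\alpha_a,\beta_a>0$, have zero derivative at the origin. The next result allows for this.

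**Corollary 8 (Convergence of route flows).** *Let each $c_a$ be positive and continuously differentiable on $[0,\infty)$, with $c_a'(s)>0$ for $s>0$. Apply the method in route flow space, under (A2) and (A4). Then it stops at an equilibrium or its iterates converge R-linearly to one equilibrium route flow.*

*Proof.* The function $f$ is convex and satisfies (A1). Fix $z\in X^*$. For $x\in X$, split $A(x-z)$ into the part $v_+$ on links with $(Az)_a>0$ and the part $v_0\ge0$ on the remaining links.

On a link with $(Az)_a>0$, the difference quotient of $c_a$ based at $(Az)_a$ extends to a continuous positive function on the compact range of feasible flows. Integration gives

$$\Delta(x)\ge\sigma_z(x)+\mu\|v_+\|^2$$

for some $\mu>0$.

Further, $\sigma_z(x)=\sum_ac_a((Az)_a)\,(A(x-z))_a$ and $c_a(0)>0$, so $\|v_0\|\le C(\sigma_z(x)+\|v_+\|)$. As $\sigma_z$ is bounded, it follows that $\|A(x-z)\|^2\le C\Delta(x)$. Since $f$ depends only on $Ax$, (15) holds with $G=A$. □

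### 4.3 A Problem on Which the Iterates Diverge

As in Bolte and Pauwels (2022) and Bolte et al. (2022), we first prescribe a trajectory and then fit a convex function to it. We use a Moreau envelope in place of their planar interpolation of level sets, which lets us control the growth of the function.

**Theorem 9 (Divergence without the error bound).** *Let $X=[0,1]^3$, $E=\{(0,0)\}\times[0,1]$ and $\varphi(x,y)=\frac12\|x-y\|^2$. There are a convex function $f$ on $\mathbb R^3$ with a 1-Lipschitz continuous gradient, and a point $x^0\in X$, such that:*

*(a) $X^*=E$, and $\Delta(x)\ge(\rho(x)/2)^{14}$ on $X$;*

*(b) in the original method, every master problem has a unique solution, and*

$$x^{2k}\to(0,0,0),\qquad x^{2k+1}\to(0,0,1).$$

*Proof.* **The trajectory.** Let $s_{-1}=1/64$ and $s_{t+1}=s_t^2$. For $t\ge-1$, put

$$y^t=\begin{cases}(s_t,0,0),&t\text{ even},\\(0,s_t,1),&t\text{ odd}.\end{cases}$$

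Let $x^0=y^{-1}$ and $\eta_0=1$. For $t\ge1$, let

$$\eta_t=\frac{s_{t-2}(s_{t-2}-s_t)}{1+s_{t-2}^2+s_{t-1}^2},\qquad x^t=(1-\eta_t)y^{t-2}+\eta_ty^{t-1}.$$

Then $s_{t-1}/2\le\eta_t\le s_{t-1}$ for $t\ge1$, so the points $x^t$ have the limits stated in (b).

For $t\ge0$, define

$$b_t=s_{t-1},\qquad v^t=\frac{x^t-y^t}{\eta_t},\qquad H_t(x)=(v^t)^T(x-x^t),\qquad \hat y^t=x^t-b_t^4v^t.$$

Since $b_t^4\le\eta_t$, we have $\hat y^t\in[x^t,y^t]$. In particular, $\operatorname{dist}(\hat y^t,E)\le\sqrt{b_t}$.

For even $t$, substitution gives $v^t=(\alpha_t,b_t,1)$ and

$$H_t(\xi)=\alpha_t\xi_1+b_t\xi_2+\xi_3-(1+b_t^2), \tag{16}$$

where $\alpha_0=-s_0$ and $\alpha_t=(1+b_t^2)/s_{t-2}$ for $t\ge1$. For odd $t$, the same formulas hold in the coordinates obtained from the isometry $(\xi_1,\xi_2,\xi_3)\mapsto(\xi_2,\xi_1,1-\xi_3)$, which preserves $X$ and $E$.

We claim that:

1. $H_t(y^j)\ge0$ for $-1\le j<t$;
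2. $H_t\le-b_t^2/4$ on $E$ and at every $\hat y^j$ with $j>t$;
3. $\|v^t\|^2\le2/b_t$, and $H_t+b_t^2/4\le2/b_{t-1}$ on $X$ when $t\ge1$.

Claim 3 follows from (16), since $s_{t-2}=b_{t-1}=\sqrt{b_t}$ for $t\ge1$. Formula (16) also gives $H_t\le-b_t^2$ on $E$.

If $j-t$ is odd, then $H_t(y^j)=b_t(s_j-b_t)$. If $j-t$ is even, then $H_t(y^j)=(1+b_t^2)(s_j/s_{t-2}-1)$ for $t\ge1$, while $H_0(y^j)\le-1$. These expressions prove Claim 1. They also give

$$H_t(y^{t-1})=0,\qquad H_t(y^t)\le-\tfrac12,\qquad H_t(y^j)\le-\tfrac12b_t^2\quad(j\ge t).$$

Hence $H_t(x^{t+1})\le-\eta_{t+1}/2\le-b_t^2/4$. For $j\ge t+2$, the point $x^j$ is an average of columns with indices at least $t$, so $H_t(x^j)\le-b_t^2/2$. As $\hat y^j\in[x^j,y^j]$, Claim 2 follows.

**The function.** For $t\ge0$, let

$$\psi_t(u)=b_t^4\Big[H_t(u)+\frac{b_t^2}{16}\big(1+\|u-\hat y^t\|^2\big)\Big],$$

and put

$$\psi(u)=\max\Big\{\operatorname{dist}(u,E)^{14},\ \sup_{t\ge0}\psi_t(u)\Big\}.$$

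The quadratics $\psi_t$ have uniformly bounded coefficients, so $\psi$ is finite and convex on $\mathbb R^3$. The squared diameter of $X$ is 3. By Claim 2, $\psi_t$ is therefore nonpositive on $E$ and at every $\hat y^j$ with $j>t$. In particular, $\psi=0$ on $E$.

By Claim 3 and $b_t\le1/64$,

$$\psi_t(\hat y^t)\ge b_t^4\Big(\frac{b_t^2}{16}-2b_t^3\Big)\ge2b_t^7.$$

For $j>t$, Claim 3 gives $\psi_j(\hat y^t)\le2b_j^4/b_{j-1}=2b_{j-1}^7\le2b_t^7$. For $j<t$ we have $\psi_j(\hat y^t)\le0$. Finally, $\operatorname{dist}(\hat y^t,E)^{14}\le b_t^7$. Thus

$$\psi(\hat y^t)=\psi_t(\hat y^t). \tag{17}$$

Define

$$f(x)=\min_u\big\{\psi(u)+\tfrac12\|u-x\|^2\big\}.$$

The envelope of a finite convex function is convex with a 1-Lipschitz continuous gradient, and its gradient at $x$ is $x$ minus the minimizing $u$ (Moreau, 1965).

Clearly $f\ge0$, and $f=0$ on $E$. Let $x\in X$ and $r=\operatorname{dist}(x,E)\le\sqrt2$. Every $u$ satisfies $\|u-x\|\ge r/2$ or $\operatorname{dist}(u,E)\ge r/2$. Hence

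$$f(x)\ge\min\{r^2/8,(r/2)^{14}\}=(r/2)^{14},$$

which proves (a).

**The run of the method.** Let $f_t$ be the envelope of $\psi_t$. It is a strictly convex quadratic, and $f_t\le f$. Since $\nabla\psi_t(\hat y^t)=x^t-\hat y^t$, the minimum that defines $f_t(x^t)$ is attained at $\hat y^t$. By (17), $f(x^t)=f_t(x^t)$. It follows that $\nabla f(x^t)=\nabla f_t(x^t)=b_t^4v^t$, and that

$$f(x)>f(x^t)+b_t^4H_t(x),\qquad x\ne x^t. \tag{18}$$

Suppose that the method has produced $x^0,\dots,x^t$ and $y^0,\dots,y^{t-1}$. The solution of [RLP] is $P_X(x^t-\nabla f(x^t))=\hat y^t$. The ray from $x^t$ through $\hat y^t$ leaves $X$ at $y^t$, where its third coordinate reaches 0 or 1. So the new column is $y^t$.

By construction,

$$x^{t+1}\in[y^{t-1},y^t]\subseteq X_{t+1}\subseteq\operatorname{conv}\{y^{-1},\dots,y^t\}.$$

By Claim 1, $H_{t+1}\ge0$ on $X_{t+1}$. By (18), $x^{t+1}$ is then the unique minimizer of $f$ over $X_{t+1}$. Induction proves (b). □

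For convex functions, growth of finite order implies a Kurdyka–Łojasiewicz inequality (Bolte et al., 2017). That inequality therefore cannot replace (A3) in Theorem 6.

## 5 Conclusion

Under (A1)–(A3), the iterates of the original SDN method converge to a single solution. The rate is R-linear when the solution set is an affine section of the feasible set, as it is in the two network models under the conditions of Section 4. Under the original hypotheses alone, convergence of the iterates is false.

Three questions remain open. The first concerns convex problems with growth of order strictly between 2 and 14; the exponent 14 has not been optimized. The second is whether convergence holds for all real-analytic convex objectives. The third is whether Theorem 6 remains true when maximal prolongation is combined with the removal of every column of zero weight, a rule that need not satisfy (A4).

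## References

Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems. Mathematical Programming **137** (2013) 91–129

Beck, A., Shtern, S.: Linearly convergent away-step conditional gradient for non-strongly convex functions. Mathematical Programming **164** (2017) 1–27

Blondel, V.D., Hendrickx, J.M., Olshevsky, A., Tsitsiklis, J.N.: Convergence in multiagent coordination, consensus, and flocking. In: Proceedings of the 44th IEEE Conference on Decision and Control (2005)

Bolte, J., Combettes, C.W., Pauwels, E.: The iterates of the Frank–Wolfe algorithm may not converge. arXiv:2202.08711 (2022)

Bolte, J., Nguyen, T.P., Peypouquet, J., Suter, B.W.: From error bounds to the complexity of first-order descent methods for convex functions. Mathematical Programming **165** (2017) 471–507

Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. Mathematical Programming **195** (2022) 553–603

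Drusvyatskiy, D., Lewis, A.S.: Error bounds, quadratic growth, and linear convergence of proximal methods. Mathematics of Operations Research **43** (2018) 919–948

García, R., Marín, A., Patriksson, M.: Column generation algorithms for nonlinear optimization, I: Convergence analysis. Optimization **52** (2003) 171–200

Hoffman, A.J.: On approximate solutions of systems of linear inequalities. Journal of Research of the National Bureau of Standards **49** (1952) 263–265

Holloway, C.A.: An extension of the Frank and Wolfe method of feasible directions. Mathematical Programming **6** (1974) 14–27

Lacoste-Julien, S., Jaggi, M.: On the global linear convergence of Frank–Wolfe optimization variants. Advances in Neural Information Processing Systems **28** (2015)

Larsson, T., Migdalas, A., Patriksson, M.: A generic column generation principle: Derivation and convergence analysis. Operational Research **15** (2015) 163–198

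Larsson, T., Patriksson, M., Rydergren, C.: Applications of simplicial decomposition with nonlinear column generation to nonlinear network flows. In: Network Optimization, Lecture Notes in Economics and Mathematical Systems **450**, Springer, Berlin (1997)

Luo, Z.-Q., Tseng, P.: Error bounds and convergence analysis of feasible descent methods: A general approach. Annals of Operations Research **46** (1993) 157–178

Mangasarian, O.L.: Pseudo-convex functions. SIAM Journal on Control **3** (1965) 281–290

Mangasarian, O.L.: A simple characterization of solution sets of convex programs. Operations Research Letters **7** (1988) 21–26

Moreau, J.-J.: Proximité et dualité dans un espace hilbertien. Bulletin de la Société Mathématique de France **93** (1965) 273–299

von Hohenbalken, B.: Simplicial decomposition in nonlinear programming algorithms. Mathematical Programming **13** (1977) 49–68
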